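\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Risk}[1]{\mathcal{L}_{\D}(#1)}
\newcommand{\Emp}[1]{\hat{\mathcal{L}}_{S}(#1)}
\newcommand{\KL}{\mathrm{KL}(Q\|P)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Flat Posteriors Are the Worst Case:\\ Optimal PAC-Bayes Bounds via Loss Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

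\begin{document}
\maketitle

\begin{abstract}
The PAC-Bayes bound of Yang, Sun, and Roy \cite{YSR} rewards ``flat'' posteriors, whose hypotheses agree on the training examples. We determine how far a bound of this kind can be improved. Among all bounds that depend on the KL divergence and on the posterior's expected loss at each training example, we identify the best one, up to lower-order terms. Flatness enters it with the opposite sign. For flat posteriors the PAC-Bayes-kl bound is optimal. Past an explicit threshold of disagreement, the optimal bound is strictly smaller than every one of Catoni's bounds, and the ratio of the generalization gaps can be arbitrarily small. We also characterize exactly all valid bounds that are additive over examples. This gives the optimal constants in the $h$-flatness bound for $h\le1$, and shows that the bound improves on Catoni's only for $h>1$, a range the original theorem excludes.
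\end{abstract}

\section{Introduction}

A PAC-Bayes bound \cite{McAllester} controls the risk of a Gibbs classifier $Q$ through its empirical risk $\ell$ on $m$ examples, its KL divergence $K$ from a prior, and a confidence term $T=\log(1/\delta)$. For zero--one loss, the standards of comparison are the PAC-Bayes-kl bound \cite{Seeger,Maurer} and Catoni's family of bounds \cite{Catoni}. Foong et al.\ \cite{Foong} proved that the best member of Catoni's family is the limit of the generic PAC-Bayes theorem. Its generalization gap is about $\sqrt{2\ell(1-\ell)(K+T)/m}$.

Yang, Sun, and Roy \cite{YSR} proposed using one more statistic. Let $F$ be the variance of the loss under $Q$, averaged over the training examples. A posterior is \emph{flat} if $F$ is small. Motivated by the study of flat minima \cite{DR}, they used shifted Rademacher processes to prove a fast-rate bound that improves as $F$ decreases. They asked whether it has a direct PAC-Bayes proof, and what such a proof would achieve.

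We ask what \emph{any} proof can achieve. Up to lower-order terms, the smallest generalization gap that can be certified from $(\ell,F,K,T)$ turns out to be
\begin{equation}\label{eq:headline}
\begin{cases}
\sqrt{\dfrac{2\ell(1-\ell)(K+T)}{m}}, & \text{if } F\le \ell(1-\ell)\dfrac{K}{K+T},\\[3mm]
\sqrt{\dfrac{2FK}{m}}+\sqrt{\dfrac{2(\ell(1-\ell)-F)\,T}{m}}, & \text{otherwise.}
\end{cases}
\end{equation}
As a function of $F$, this is first constant and then strictly decreasing. So $F$ does carry information about generalization, but it is a large value that helps.

\subsection{Contributions}

We call the vector of expected losses of $Q$ on the training examples its \emph{loss profile}. It determines $\ell$ and $F$. Our contributions are as follows.
\begin{enumerate}[label=\roman*),leftmargin=2em]
\item We extend Catoni's bound to a family in which $K$ and $T$ have different coefficients and the profile enters through a convex function. See Section~\ref{sec:extend}.
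\item We show that the envelope of this family is optimal, by constructing examples that force a matching lower bound on every valid bound based on the profile, whatever its form. See Section~\ref{sec:optimal}.
\item We find the exact condition under which this envelope is below Catoni's, and derive \eqref{eq:headline}. See Section~\ref{sec:kl}.
\item We prove that the family dominates every valid additive bound, with no error term, and deduce the optimal constants in the inequality of \cite{YSR}. See Section~\ref{sec:flat}.
\end{enumerate}

\section{Background}

A \emph{problem} consists of a distribution $\D$ over examples, a class $\cF$ of $\{0,1\}$-valued loss functions with $(f,z)\mapsto f(z)$ measurable, and a prior $P$ over $\cF$. The sample is $S=(z_1,\dots,z_m)\sim\D^m$. Write $\Risk{f}=\E_{z\sim\D}f(z)$ and, for a distribution $Q$ over $\cF$, $\Risk{Q}=\E_Q\Risk{f}$. Throughout, $Q$ ranges over distributions with $\KL<\infty$.

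The \emph{profile} of $Q$ is the vector $q\in[0,1]^m$ with $q_i=\E_Qf(z_i)$. Writing $\av{\cdot}$ for an average over $i\in[m]$, we put
\[
\ell=\av{q}=\Emp{Q},\qquad F=\av{q(1-q)},\qquad V=\av{(q-\ell)^2}=\ell(1-\ell)-F .
\]
We write $\kl(u\|p)$ for the KL divergence between Bernoulli laws, and $\kl^{-1}(u,x)=\max\{p:\kl(u\|p)\le x\}$.

\subsection{PAC-Bayes}

For $a>1$, let
\[
\gamma(a)=a\log\frac{a}{a-1}=1+\frac1{2a}+\frac1{3a^2}+\cdots .
\]
This is a decreasing bijection of $(1,\infty)$. Let $A(c)=\gamma^{-1}(1+c)$ for $c>0$. The series shows that
\begin{equation}\label{eq:A}
\frac1{2c}<A(c)<\frac1{2c}+1 .
\end{equation}

\begin{theorem}[Catoni {\cite[Thm.~1.2.6]{Catoni}}, linear form]\label{thm:catoni}
For every problem, $a>1$, and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $Q$,
\[
\Risk{Q}\le\gamma(a)\Emp{Q}+\frac{a\KL+a\log(1/\delta)}{m}.
\]
\end{theorem}

The PAC-Bayes-kl bound \cite{Seeger,Maurer} is $\kl^{-1}(\ell,(K+T+\log(2\sqrt m))/m)$, where $K=\KL$ and $T=\log(1/\delta)$. We will compare with the smaller quantity
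\begin{equation}\label{eq:envelope}
\kl^{-1}\bigl(\ell,(K+T)/m\bigr).
\end{equation}
It is the infimum of Catoni's bounds in their sharper, nonlinear form \cite[Prop.~2.1]{Germain}. No bound obtained from the generic PAC-Bayes theorem is ever below it \cite{Foong}.

\subsection{Flatness}

For $h\ge0$, the \emph{$h$-flatness} of $Q$ is
\begin{equation}\label{eq:Fh}
F_h=\frac1m\sum_{i=1}^m\E_Q\bigl[f(z_i)-(1+h)q_i\bigr]^2=h^2\ell+(1-h^2)F .
\end{equation}
A posterior is \emph{completely flat} if $F=0$, that is, if $q\in\{0,1\}^m$.

\begin{theorem}[Yang, Sun, and Roy {\cite[Thm.~4.3]{YSR}}]\label{thm:ysr}
For every problem, $c>0$, and $h,\delta\in(0,1)$, with probability at least $1-\delta$, for all $Q$,
\[
\Risk{Q}\le\Emp{Q}+cF_h+\Bigl(\frac{2}{ch^4}+\frac{32}{h^2}\Bigr)\frac{3\KL+\log(1/\delta)+5}{m}.
\]
\end{theorem}

Theorems~\ref{thm:catoni} and~\ref{thm:ysr} and the PAC-Bayes-kl bound are instances of the following notion.

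\begin{definition}[Valid Bound]\label{def:valid}
Fix $m$ and $\delta$. Let $\beta:[0,1]^m\times[0,\infty)\to\R$ be invariant under permutations of the coordinates of its first argument and nondecreasing in its second. We call $\beta$ \emph{valid at level $\delta$} if, for every problem, with probability at least $1-\delta$, all $Q$ satisfy $\Risk{Q}\le\beta(q,\KL)$.
\end{definition}

\section{Extending Catoni's Bound}\label{sec:extend}

The usual proof of a PAC-Bayes bound applies the change-of-measure inequality and Markov's inequality to the same exponential moment. This forces $\KL$ and $\log(1/\delta)$ to share a coefficient. We now separate them. For $a\ge b>0$ and $s>1$, define on $[0,1]$
\begin{align}
\psi(p)&=s-b+b\log\frac{b}{s-p}=\max_{w>0}\bigl\{s-w(s-p)+b\log w\bigr\},\label{eq:psi}\\
\phi_{a,b,s}(u)&=\max_{p\in[0,1]}\bigl\{\psi(p)-a\,\kl(u\|p)\bigr\}.\label{eq:phi}
\end{align}

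\begin{theorem}[PAC-Bayes with Two Coefficients]\label{thm:two}
Let $a\ge b>0$ and $s>1$. Then $\phi_{a,b,s}$ is convex. For every problem and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $Q$,
\begin{equation}\label{eq:two}
\Risk{Q}\le\frac1m\sum_{i=1}^m\phi_{a,b,s}(q_i)+\frac{a\KL+b\log(1/\delta)}{m}.
\end{equation}
\end{theorem}

When $a=b=s$, Lemma~\ref{lem:tangent} gives $\phi_{a,b,s}(u)=\gamma(a)u$, and we recover Theorem~\ref{thm:catoni}. In general, convexity means that \eqref{eq:two} favors profiles with nearly equal entries. At a given empirical risk, these belong to the least flat posteriors.

\begin{proof}[Outline of the proof]
As in \cite{YSR}, the difficulty is a term that is not linear in $Q$. We write $\phi_{a,b,s}$ as a maximum of affine functions $\Lambda_p$, $p\in[0,1]$, and choose one for each example by an online-to-PAC argument \cite{LN}. An auxiliary learner maintains a distribution $P_i$ depending on $z_1,\dots,z_{i-1}$, and we use $\Lambda_{p_i}$ with $p_i=\E_{P_i}f(z_i)$. For a suitable update, the change-of-measure inequality gives, on every sample and for every $Q$,
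\[
m\Risk{Q}-\sum_i\phi_{a,b,s}(q_i)-a\KL\le\sum_i\bigl[\Risk{P_i}-\psi(p_i)\bigr].
\]
The right side does not involve $Q$. Divided by $b$, it is the logarithm of a supermartingale. Appendix~\ref{app:two} has the details.
\end{proof}

\section{Optimal PAC-Bayes Bound based on the Loss Profile}\label{sec:optimal}

We now describe the envelope of the bounds \eqref{eq:two} and show that it cannot be improved beyond lower-order terms.

\begin{definition}[Profile Bound]\label{def:B}
Fix $q\in[0,1]^m$ and $K,T\ge0$. For $p\in[0,1]^m$ and $w\in(0,\infty)^m$, let
\[
J(p,w)=1-\av{w(1-p)},\qquad k(p)=\sum_{i}\kl(q_i\|p_i),\qquad r(w)=\sum_i\log\frac1{w_i}.
\]
The pair $(p,w)$ is \emph{feasible} if
\begin{equation}\label{eq:feasible}
\av{w}\le1,\qquad k(p)\le K,\qquad k(p)+r(w)\le K+T .
\end{equation}
Let $B(q;K,T)$ be the maximum of $J(p,w)$ over feasible pairs.
\end{definition}

The feasible set is compact and contains $(q,\mathbf 1)$, so the maximum exists and is at least $\ell$. Also, $\av w\le 1$ implies $r(w)\ge0$. The program is convex in the variables $\log w_i$ and $\log(1-p_i)$.

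\begin{remark}
There are two ways for a posterior to look better than it is. The sample may contain too few hard examples: examples like $z_i$ have true probability $w_i/m$. Or the learner may have fitted the noise: such examples have true loss $p_i$, although $q_i$ was observed. The first can be caused either by bad luck or by selection among hypotheses, so both $T$ and $K$ can pay for it. Only $K$ can pay for the second. This is the asymmetry in \eqref{eq:feasible}.
\end{remark}

\begin{theorem}[Optimality of the Profile Bound]\label{thm:main}
Let $\delta\in(0,1/2]$ and $T=\log(1/\delta)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every problem, with probability at least $1-\delta$, for all $Q$,
\[
\Risk{Q}\le B\bigl(q;\ \KL+1,\ T+\log(2m^5)\bigr)+\frac{\log(em)}{m}.
\]
\item Let $\beta$ be valid at level $\delta$. For all $K\ge0$ and all $q$ with at most $d$ distinct entries,
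\[
\beta\bigl(q,\ K+d\log(3m)\bigr)\ge B(q;K,T).
\]
\item Let $\beta$ be valid at level $\delta$ and nondecreasing in each $q_i$. For all $K\ge0$, all $q\in[0,1]^m$, and all $\epsilon\in(0,1)$,
\[
\beta\bigl(q,\ K+\epsilon^{-1}\log(9m)\bigr)-\ell\ \ge\ (1-\epsilon)^2\bigl(B(q;K,T)-\ell\bigr).
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:feasible}, $B(q;K,T+t)\le B(q;K+t,T)$ for $t\ge0$. So (a) and (b) match up to an $O(d\log m)$ shift of the KL divergence and an additive $\log(em)/m$. The lower bounds hold at each profile separately. Thus a bound cannot do better on flat posteriors by giving up on the others.

\begin{proof}[Outline of the proof]
By Lagrange duality, $B$ is the infimum of the right side of \eqref{eq:two} over $(a,b,s)$. A union bound over a grid gives (a).

For the lower bounds, we build a problem from a feasible pair $(p,w)$. The prior is a uniform mixture of $N$ clusters. Each cluster independently assigns a random type to every example, type $i$ having probability $w_i/m$. On an example of type $i$, the hypotheses in the cluster err with probability $p_i$. We take $\log N\approx(r(w)-T)_+$. Then, with probability greater than $\delta$, some cluster sees the types in about equal proportions. The posterior selects this cluster, at cost $\log N$. It then changes the error probabilities on the sample from $p_i$ to $q_i$, at cost $k(p)$. Its profile is $q$, while its risk is nearly $J(p,w)$.

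For (b), we match the multiplicities of the $d$ values exactly, which costs $O(d\log m)$. For (c), it suffices to obtain a profile that lies below $q$ after sorting. A count of parking functions shows that this costs only $O(\log m)$. Appendix~\ref{app:main} has the details.
\end{proof}

\subsection{Comparison with the PAC-Bayes-kl Bound}\label{sec:kl}

The next result says exactly when $B$ is below \eqref{eq:envelope}.

\begin{proposition}[Flat Posteriors Are the Worst Case]\label{prop:kl}
Let $0<\ell<1$ and $y=\kl^{-1}(\ell,(K+T)/m)$. Then
\[
\kl^{-1}(\ell,K/m)\le B(q;K,T)\le y ,
\]
and $B(q;K,T)=y$ if and only if
\begin{equation}\label{eq:threshold}
T\le-\sum_{i=1}^m\log\Bigl(q_i\,\frac{y}{\ell}+(1-q_i)\,\frac{1-y}{1-\ell}\Bigr).
\end{equation}
This condition holds for every completely flat posterior. Moreover, if $K>0$, then $B(\Pi q;K,T)\le B(q;K,T)$ for every doubly stochastic matrix $\Pi$.
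\end{proposition}

To leading order, $B$ depends on the profile only through $\ell$ and $F$. In this sense, flatness is the right statistic to add to the empirical risk. Define
\[
\Gamma=\begin{cases}\sqrt{\ell(1-\ell)(K+T)},&FT\le VK,\\ \sqrt{FK}+\sqrt{VT},&FT>VK.\end{cases}
\]

\begin{proposition}[Optimal Dependence on Flatness]\label{prop:gauss}
For all $q\in[0,1]^m$ and $K,T\ge0$,
\[
\Bigl|B(q;K,T)-\ell-\sqrt{2/m}\;\Gamma\Bigr|\le\frac{3(K+T)}{m}.
\]
If $\beta$ is valid at level $\delta=e^{-T}\le1/2$ and depends on $q$ only through $(\ell,F)$, then for all $q$ and $K$,
\[
\beta\bigl(q,\ K+3\log(3m)\bigr)\ge\ell+\sqrt{2/m}\;\Gamma-\frac{3(K+T)}{m}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}. Together with Theorem~\ref{thm:main}(a), the second is the precise form of \eqref{eq:headline}.

As an example, let every $q_i$ equal a fixed $\ell\in(0,1)$, and let $\log m\ll T\ll m$ with $K/T$ fixed. Then $V=0$. The gap in Theorem~\ref{thm:main}(a), divided by the gap in \eqref{eq:envelope}, tends to $\sqrt{K/(K+T)}$. This ratio can be arbitrarily small. On the other hand, Proposition~\ref{prop:kl} shows that at most the confidence term can be saved. When $K\gg T+\log m$, no use of flatness improves on the PAC-Bayes-kl bound to first order.

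\subsection{Comparison with the Flatness Bound}\label{sec:flat}

Theorems~\ref{thm:catoni} and~\ref{thm:ysr} have the additive form
\begin{equation}\label{eq:additive}
\Risk{Q}\le\frac1m\sum_{i=1}^m\varphi(q_i)+\frac{a\KL+b\log(1/\delta)}{m}+\varepsilon_m ,
\end{equation}
where $\varphi:[0,1]\to\R$, $a,b>0$, and $\varepsilon_m$ depends only on $m$. We say that \eqref{eq:additive} \emph{holds} if its right side is a valid bound for all $m$ and $\delta$. For bounds of this form, the logarithmic losses in Theorem~\ref{thm:main} disappear.

\begin{theorem}[All Additive Bounds]\label{thm:complete}
The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Inequality \eqref{eq:additive} holds with $\varepsilon_m=0$.
\item Inequality \eqref{eq:additive} holds for some sequence $\varepsilon_m\to0$.
\item There is an $s>1$ such that $\varphi\ge\phi_{a,\min\{a,b\},s}$ on $[0,1]$.
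\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal Constants for $h$-Flatness]\label{cor:flat}
Let $c>0$, $h\ge0$, and $\varepsilon_m\to0$, and suppose that
\begin{equation}\label{eq:flat}
\Risk{Q}\le\Emp{Q}+cF_h+\frac{a\KL+b\log(1/\delta)}{m}+\varepsilon_m
\end{equation}
holds. Then $h>0$ and
\begin{equation}\label{eq:constants}
a\ge A\bigl(c\min\{1,h^2\}\bigr),\qquad b\ge A(ch^2).
\end{equation}
Conversely, suppose that $0<h\le1$, or that $h>1$ and $A(c)\ge2A(ch^2)$. Then \eqref{eq:flat} holds with $\varepsilon_m=0$ and with equality in both parts of \eqref{eq:constants}.
\end{corollary}

The proofs are in Appendix~\ref{app:complete}. By \eqref{eq:A}, the condition $A(c)\ge2A(ch^2)$ is met whenever $2/h^2+4c\le1$.

For $h\le1$, the best value of both coefficients is $A(ch^2)\approx1/(2ch^2)$. So the factor $h^{-4}$ in Theorem~\ref{thm:ysr} can be reduced to $h^{-2}$ and no further. By \eqref{eq:Fh}, the optimal inequality is then Catoni's bound with $\gamma(a)=1+ch^2$, plus the nonnegative term $c(1-h^2)F$. In particular, Theorem~\ref{thm:ysr} follows from Theorem~\ref{thm:catoni}, which answers the question in \cite{YSR} about a direct proof. The favorable comparison in \cite[Sec.~4.1]{YSR} is with a different member of Catoni's family, the one with $\gamma(a)=1+c$.

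For $h>1$, the term $c(1-h^2)F$ changes sign, and the inequality goes beyond Catoni's. For $b>1$ and $a\ge2b$ it reads
\begin{equation}\label{eq:reverse}
\Risk{Q}\le\gamma(b)\Emp{Q}-\bigl(\gamma(b)-\gamma(a)\bigr)F+\frac{a\KL+b\log(1/\delta)}{m}.
\end{equation}
The gain is already visible at ordinary confidence levels. Take $m=10^4$, $\delta=0.01$, $\KL=2$, $\ell=0.1$, and $F=0.08$. With $a=15$ and $b=5$, the gap in \eqref{eq:reverse} is about $0.0104$, while the gap in \eqref{eq:envelope} is about $0.0113$.

\section{Related Work}

The closest work is \cite{YSR}, which introduced $h$-flatness. Wang and Mao \cite{WM} later proved analogous bounds in terms of mutual information. In binary classification, $2F$ and $\ell-F$ are the empirical disagreement and joint error, which are used to bound the risk of majority votes \cite{Lacasse}. Our results concern the Gibbs risk itself.

The optimality results of Foong et al.\ \cite{Foong} and of Hellstr\"om and Guedj \cite{HG} are relative to a proof technique, in which a convex function compares the empirical and true risks. Our lower bounds apply to any proof, and our upper bounds pass the limit found in \cite{Foong} by using the profile. The use of independent hypotheses to prove lower bounds against arbitrary bounds appears in Langford's thesis \cite{Langford}; see Li and Long \cite{LL} for recent results. The completely flat case of Theorem~\ref{thm:main}(b) is essentially that argument. The two-level construction needed for other profiles, and the resulting phase transition, are modeled on Derrida's generalized random energy model \cite{Derrida}.

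It is natural to expect the variance $V$ next to $\log(1/\delta)$, because Talagrand's inequality \cite{Bousquet} has this structure. That route was suggested in \cite{YSR}. The online-to-PAC framework of Lugosi and Neu \cite{LN}, which we use, also separates the KL divergence from the confidence term. Separation alone does not give \eqref{eq:headline}, in which the coefficient of $K$ is also reduced, from $\ell(1-\ell)$ to $F$. Our online update is the Soft-Bayes form \cite{OLL} of the Prod algorithm \cite{CMS}, combined with an exponential tilt by the true risk. At $K=0$, the profile bound is the empirical likelihood bound for a bounded mean \cite{Owen,HT}.

Empirical Bernstein and coin-betting bounds \cite{TS,MGG,Jang} exploit the variation of each hypothesis's loss across examples. Other bounds replace the KL divergence \cite{Kuz}. Such bounds use information beyond $(q,\KL)$, and they are outside Definition~\ref{def:valid}.

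\section{Conclusion}

We have determined, up to lower-order terms, the best PAC-Bayes bound that can be computed from the loss profile and the KL divergence. At fixed empirical risk and KL divergence, flat posteriors have the weakest guarantee. This does not conflict with the use of flat minima in \cite{DR}, where a wide minimum helps by making the KL divergence small.

Several questions remain. We have not optimized the logarithmic terms in Theorem~\ref{thm:main}. For $h>1$ and $A(c)<2A(ch^2)$, the valid constants in \eqref{eq:flat} are determined by Theorem~\ref{thm:complete}, but we have no closed form for them. Our examples use specially constructed priors, so flatness may still help for particular model classes. Finally, \cite{YSR} reports preliminary evidence that posteriors found by optimizing PAC-Bayes bounds are not flat. If their KL divergence is also small, as it can be with data-dependent priors, they lie in the regime where our bounds gain. We have not tested this empirically.

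\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Write $\phi=\phi_{a,b,s}$ and $\theta=b/a\in(0,1]$. For $p,y,u\in[0,1]$, define
\[
R_p(y)=1-\theta+\theta\,\frac{s-y}{s-p},\qquad
\Lambda_p(u)=\psi(p)-a\bigl[u\log R_p(1)+(1-u)\log R_p(0)\bigr].
\]
The function $R_p$ is positive and affine, and $R_p(p)=1$.

\begin{lemma}\label{lem:tangent}
We have $\phi(u)=\max_{p\in[0,1]}\Lambda_p(u)$. In particular, $\phi$ is convex and continuous.
\end{lemma}
\begin{proof}
The numbers $pR_p(1)$ and $(1-p)R_p(0)$ sum to $R_p(p)=1$. Nonnegativity of $\kl(u\|pR_p(1))$ therefore gives $\kl(u\|p)\ge u\log R_p(1)+(1-u)\log R_p(0)$. Hence $\phi(u)\le\max_p\Lambda_p(u)$.

Conversely, fix $p$ and $u$. Let $Z=u/R_p(1)+(1-u)/R_p(0)$ and $p'=u/(ZR_p(1))$. Then $1-p'=(1-u)/(ZR_p(0))$ and $R_p(p')=1/Z$, so
\[
\kl(u\|p')=u\log R_p(1)+(1-u)\log R_p(0)-\log R_p(p').
\]
By concavity of the logarithm, $a\log R_p(p')\ge b\log\frac{s-p'}{s-p}=\psi(p)-\psi(p')$. Thus $\phi(u)\ge\psi(p')-a\,\kl(u\|p')\ge\Lambda_p(u)$.
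\end{proof}

Let $g_0\equiv1$. For $i=1,\dots,m$, define a distribution $P_i$, a number $p_i$, and a function $g_i$ by
\[
\frac{dP_i}{dP}(f)\propto g_{i-1}(f)e^{\Risk{f}/a},\qquad p_i=\E_{P_i}f(z_i),\qquad
g_i(f)=g_{i-1}(f)e^{\Risk{f}/a}R_{p_i}(f(z_i)).
\]
Each $g_i$ is bounded and bounded away from zero, and $P_i$ depends only on $z_1,\dots,z_{i-1}$. Let $W_i=\E_Pg_i$. Since $\E_{P_i}R_{p_i}(f(z_i))=R_{p_i}(p_i)=1$, we have $W_i=\E_P[g_{i-1}e^{\Risk{f}/a}]$. By Jensen's inequality,
\[
W_{i-1}/W_i=\E_{P_i}e^{-\Risk{f}/a}\ge e^{-\Risk{P_i}/a}.
\]
As $W_0=1$, this gives $a\log W_m\le\sum_i\Risk{P_i}$. Because the losses are binary, every $Q$ satisfies
\[
a\,\E_Q\log g_m=m\Risk{Q}+\sum_i\bigl[\psi(p_i)-\Lambda_{p_i}(q_i)\bigr].
\]
The change-of-measure inequality $\E_Q\log g_m\le\KL+\log W_m$ and Lemma~\ref{lem:tangent} now yield
\begin{equation}\label{eq:pathwise}
m\Risk{Q}-\sum_i\phi(q_i)-a\KL\le\sum_i\bigl[\Risk{P_i}-\psi(p_i)\bigr].
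\end{equation}
Finally, $e^{-\psi(p)/b}=e^{1-s/b}(s-p)/b$ is affine in $p$, and $p_i$ has conditional mean $\Risk{P_i}$ given $z_1,\dots,z_{i-1}$. With $y_i=(s-\Risk{P_i})/b$, we get
\[
\E\Bigl[e^{(\Risk{P_i}-\psi(p_i))/b}\Bigm|z_1,\dots,z_{i-1}\Bigr]=y_ie^{1-y_i}\le1 .
\]
By iterated conditioning and Markov's inequality, the right side of \eqref{eq:pathwise} is at most $b\log(1/\delta)$ with probability at least $1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with three lemmas. Given $q,K,T$, let $\Phi(a,b,s)=\av{\phi_{a,b,s}(q)}+(aK+bT)/m$.

\begin{lemma}[Duality]\label{lem:dual}
If $K>0$ and $T\ge0$, then $B(q;K,T)=\inf\{\Phi(a,b,s):a\ge b>0,\ s>1\}$.
\end{lemma}
\begin{proof}
For $a\ge b\ge0$ and $s\ge1$, consider the Lagrangian
\begin{align*}
H(p,w)&=J(p,w)+(s-1)(1-\av w)+\frac{a-b}{m}\bigl(K-k(p)\bigr)+\frac bm\bigl(K+T-k(p)-r(w)\bigr)\\
&=\bigl\langle s-w(s-p)+b\log w-a\,\kl(q\|p)\bigr\rangle+\frac{aK+bT}{m}.
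\end{align*}
If $b>0$ and $s>1$, then $\sup H=\Phi(a,b,s)$ by \eqref{eq:psi} and \eqref{eq:phi}. By continuity, this supremum is unchanged if $p$ is restricted to $(0,1)^m$. Since $H\ge J$ on feasible pairs, $B\le\inf\Phi$.

For the reverse inequality, restrict the program to $p\in(0,1)^m$ and use the variables $\log w_i$ and $\log(1-p_i)$. Then $-J$ and $\av w$ are convex and $r$ is linear. Also $k$ is convex, because $v\mapsto-\log(1-e^v)$ is convex on $v<0$. Since $K>0$, all constraints are strict when $p$ is close to $q$ and each $w_i$ is slightly below $1$. By strong duality under Slater's condition \cite[Sec.~5.2.3]{BV}, there are $a\ge b\ge0$ and $s\ge1$ for which $H\le B$ on $(0,1)^m\times(0,\infty)^m$. Increasing each of $a,b,s$ by $\eta>0$ adds
\[
\eta\,\av{1-w+\log w-\kl(q\|p)}+\eta(K+T)/m\le\eta(K+T)/m
\]
to $H$. Hence $\Phi(a+\eta,b+\eta,s+\eta)\le B+\eta(K+T)/m$. Let $\eta\to0$.
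\end{proof}

For $\sigma\in[m]^m$, write $q_\sigma=(q_{\sigma_1},\dots,q_{\sigma_m})$.

\begin{lemma}[Two-Level Construction]\label{lem:construct}
Let $\beta$ be valid at level $\delta=e^{-T}\le1/2$. Let $q,p\in[0,1]^m$, let $w\in(0,\infty)^m$ with $\av w\le1$, and let $k,r\ge0$ and $\pi\in(0,1]$. Suppose that $\Sigma\subseteq[m]^m$ has at least $\pi m^m$ elements, and that every $\sigma\in\Sigma$ satisfies
\[
\sum_i\kl(q_{\sigma_i}\|p_{\sigma_i})\le k,\qquad\sum_i\log(1/w_{\sigma_i})\le r .
\]
Then $\max_{\sigma\in\Sigma}\beta(q_\sigma,K')\ge J(p,w)$, where $K'=k+(r-T)_++\log(3/\pi)$.
\end{lemma}
\begin{proof}
Define a law $\nu$ on the types $\{0,1,\dots,m\}$ by $\nu(t)=w_t/m$ for $t\ge1$ and $\nu(0)=1-\av w$. Put $p_0=1$. Then $\E_{t\sim\nu}\,p_t=J(p,w)$ and $\rho:=\nu^m(\Sigma)\ge\pi e^{-r}$. Let
\[
N=\lceil2\delta/\rho\rceil\le1+2e^{r-T}/\pi\le3e^{(r-T)_+}/\pi,
\]
and let $M$ be a large integer.

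An example is $z=(x,t^1,\dots,t^N)$, with independent coordinates, $x$ uniform on $[M]$, and each $t^j\sim\nu$. A hypothesis is a pair $(j,\omega)$ with $j\in[N]$ and $\omega:[M]\times\{0,\dots,m\}\to\{0,1\}$. Its loss is $f_{j,\omega}(z)=\omega(x,t^j)$. Under the prior, $j$ is uniform, $\omega(x,t)$ is Bernoulli with mean $p_t$, and all these variables are independent.

Let $E$ be the event that $x_1,\dots,x_m$ are distinct and that $(t^j_1,\dots,t^j_m)\in\Sigma$ for some $j$. We have $1-(1-\rho)^N\ge1-e^{-2\delta}$, and $1-e^{-2\delta}>\delta$ on $(0,1/2]$. So for all large $M$,
\[
\mathbb P(E)\ge(1-m^2/M)(1-e^{-2\delta})>\delta .
\]
On $E$, choose such a $j$, and let $\sigma=(t^j_1,\dots,t^j_m)$. Obtain $Q$ from the prior by fixing $j$ and changing the mean of the bit $\omega(x_i,\sigma_i)$ to $q_{\sigma_i}$, for each $i$. The profile of $Q$ is $q_\sigma$. Passing from hypotheses to their loss functions cannot increase the KL divergence, so
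\[
\KL\le\log N+\sum_i\kl(q_{\sigma_i}\|p_{\sigma_i})\le K'.
\]
On an example with $x\notin\{x_1,\dots,x_m\}$, the expected loss of $Q$ is $p_{t^j}$. Hence $\Risk{Q}\ge J(p,w)-m/M$.

Since $\mathbb P(E)>\delta$, the event $E$ meets the event on which $\beta$ bounds the risk of every posterior. Therefore $\max_{\sigma\in\Sigma}\beta(q_\sigma,K')\ge J(p,w)-m/M$. Let $M\to\infty$.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $\epsilon\in(0,1)$, $\alpha=2\epsilon/(1-\epsilon)$, $y>0$, and $\tilde y=(1-\epsilon)y+\epsilon$. Then
\[
(\tilde y^{-\alpha}-1)/\alpha\le\log(1/y)+\epsilon(y-1).
\]
\end{lemma}
\begin{proof}
The two sides and their first derivatives agree at $y=1$. Their second derivatives are $(1-\epsilon^2)\tilde y^{-2/(1-\epsilon)}$ and $y^{-2}$. The former is smaller, because $\tilde y\ge y^{1-\epsilon}$.
\end{proof}

\paragraph{Part (a).}
Consider the triples $(a,b,s)$ with $0<b\le a\le m$, $s>1$, and $s-b\in[0,1]$, whose entries are multiples of $1/m$. There are at most $2m^5$ of them. Put $T'=T+\log(2m^5)$. By a union bound, with probability at least $1-\delta$, inequality \eqref{eq:two} holds for all these triples and all $Q$, with $T'$ in place of $\log(1/\delta)$.

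Work on this event and fix $Q$. Let $K=\KL+1$, and let $B$ and $\Phi$ refer to $(q,K,T')$. We may assume $B<1-1/m$, as otherwise the claim is trivial. Then $K+T'<m\log m$, since otherwise $p=q$, $w_i=1/m$ would be feasible and would give $B\ge1-1/m$.

Let $0<\eta<1/m$. By Lemma~\ref{lem:dual}, there is a triple with $\Phi(a,b,s)\le B+\eta\le1$. Write $x=s-b$. Then
\[
\psi(p)=\max_{w>0}\bigl\{x-w(x-p)+b(1-w+\log w)\bigr\},\qquad\frac{\partial\psi}{\partial x}=1-\frac{b}{b+x-p}.
\]
The derivative has the sign of $x-p$. So projecting $x$ onto $[0,1]$ does not increase $\Phi$, and it keeps $s>1$. Since $\phi_{a,b,s}(u)\ge\psi(u)\ge u\ge0$ and $K\ge1$, we also have $a\le m$.

Now round $a$, $b$, and $x$ up to multiples of $1/m$, which gives a triple in the grid. In these coordinates, $\phi_{a,b,s}$ is nonincreasing in $a$ and $b$, and $\partial\psi/\partial x\le1$. So $\Phi$ increases by at most $1/m+(K+T')/m^2\le\log(em)/m$. Hence $\Risk{Q}\le B+\eta+\log(em)/m$. Let $\eta\to0$.

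\paragraph{Part (b).}
Let $(p,w)$ attain $B(q;K,T)$. On each set of indices where $q$ takes a given value, replace $w_i$ and $1-p_i$ by their geometric means. This leaves $r(w)$ and $\sum_i(1-q_i)\log(1-p_i)$ unchanged. By the AM--GM inequality, it does not increase $\av w$ or $\av{w(1-p)}$. On each such set, the new $p_i$ is at least the arithmetic mean of the old values, and hence at least their geometric mean. So $k(p)$ does not increase. We may therefore assume that $p_i$ and $w_i$ are functions of $q_i$.

Let $\Sigma$ be the set of $\sigma$ for which $q_\sigma$ is a permutation of $q$. For $\sigma\in\Sigma$, the two sums in Lemma~\ref{lem:construct} equal $k(p)$ and $r(w)$. For uniform $\sigma\in[m]^m$, the multiplicities of the values in $q_\sigma$ are multinomial, with at most $(m+1)^{d-1}$ outcomes. The multiplicities in $q$ form the mean of this law. An integer mean is a most likely outcome of a multinomial law \cite[proof of Thm.~11.1.3]{CT}. So we can take $\pi=(m+1)^{1-d}$. Feasibility gives $k(p)+(r(w)-T)_+\le K$, whence $K'\le K+d\log(3m)$. As $\beta$ is permutation invariant, Lemma~\ref{lem:construct} proves the claim.

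\paragraph{Part (c).}
Assume $q_1\le\dots\le q_m$, and let $(p,w)$ attain $B=B(q;K,T)$. Sort both $p$ and $w$ in increasing order. By the rearrangement inequality, $k(p)$ does not increase and $J(p,w)$ does not decrease. The same is true if we then replace $p_i$ by $\max\{p_i,q_i\}$. After these changes, $J(p,\mathbf1)=\av p\ge\ell$. By Chebyshev's sum inequality, $J(q,w)\ge1-\av w(1-\ell)\ge\ell$. Put
\[
\tilde p=(1-\epsilon)p+\epsilon q,\qquad\tilde w=(1-\epsilon)w+\epsilon\mathbf1 .
\]
Since $J$ is affine in each argument and $J(q,\mathbf 1)=\ell$,
\begin{equation}\label{eq:Jshrink}
J(\tilde p,\tilde w)-\ell\ge(1-\epsilon)^2(B-\ell).
\end{equation}

Write $k=k(p)$ and $r=r(w)$. Lemma~\ref{lem:shrink} and $\av w\le1$ give $\av{\tilde w^{-\alpha}}\le1+\alpha r/m$. Next, fix $i$, and let $Y$ equal $p_i/q_i$ with probability $q_i$ and $(1-p_i)/(1-q_i)$ otherwise. Then $Y>0$ almost surely and $\E Y\le1$. By Jensen's inequality and Lemma~\ref{lem:shrink},
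\[
e^{\alpha\,\kl(q_i\|\tilde p_i)}=e^{-\alpha\E\log\tilde Y}\le\E\tilde Y^{-\alpha}\le1+\alpha\,\kl(q_i\|p_i).
\]
For uniform $\sigma\in[m]^m$, it follows that
\[
\E\exp\Bigl(\alpha\sum_i\kl(q_{\sigma_i}\|\tilde p_{\sigma_i})\Bigr)\le e^{\alpha k},\qquad
\E\exp\Bigl(\alpha\sum_i\log\frac1{\tilde w_{\sigma_i}}\Bigr)\le e^{\alpha r}.
\]
Let $\xi=\alpha^{-1}\log(3m)$. By Markov's inequality, each of the conditions
\begin{equation}\label{eq:typical}
\sum_i\kl(q_{\sigma_i}\|\tilde p_{\sigma_i})\le k+\xi,\qquad\sum_i\log\frac1{\tilde w_{\sigma_i}}\le r+\xi
\end{equation}
fails with probability at most $1/(3m)$.

A sequence $\sigma\in[m]^m$ is a \emph{parking function} if its $i$th smallest entry is at most $i$ for every $i$. There are $(m+1)^{m-1}\ge m^m/m$ parking functions \cite{KW}. Let $\Sigma$ consist of those that satisfy \eqref{eq:typical}. Lemma~\ref{lem:construct} applies to $(\tilde p,\tilde w)$ with $\pi=1/(3m)$, and
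\[
K'\le K+2\xi+\log(9m)\le K+\epsilon^{-1}\log(9m).
\]
For $\sigma\in\Sigma$, the sorted vector $q_\sigma$ lies below $q$, so $\beta(q_\sigma,K')\le\beta(q,K')$. Hence $\beta(q,K')\ge J(\tilde p,\tilde w)$, and \eqref{eq:Jshrink} proves the claim. \qed

\subsection{Proofs of Propositions~\ref{prop:kl} and~\ref{prop:gauss}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Let $(p,w)$ be feasible and $J=J(p,w)$. Then $\av{w(1-p)}=1-J$ and $\av{wp}\le J$. By the log-sum inequality,
\[
K+T\ge k(p)+r(w)=\sum_iq_i\log\frac{q_i}{w_ip_i}+\sum_i(1-q_i)\log\frac{1-q_i}{w_i(1-p_i)}\ge m\,\kl(\ell\|J).
\]
Thus $J\le y$. Since $m\,\kl(\ell\|y)=K+T$, the case $J=y$ forces equality throughout, which means
\[
w_ip_i=q_i\,\frac y\ell,\qquad w_i(1-p_i)=(1-q_i)\,\frac{1-y}{1-\ell}.
\]
These equations define a unique pair. It has $\av w=1$, $J=y$, and $k(p)+r(w)=K+T$. So it is feasible exactly when $r(w)\ge T$, which is \eqref{eq:threshold}.

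This condition always holds at $T=0$. Hence $B(q;K,T)\ge B(q;K,0)=\kl^{-1}(\ell,K/m)$. If $q\in\{0,1\}^m$, the right side of \eqref{eq:threshold} is $m\,\kl(\ell\|y)=K+T\ge T$. The last claim follows from Lemma~\ref{lem:dual}, because $\av{\phi(\Pi q)}\le\av{\phi(q)}$ for convex $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We use the elementary inequality
\begin{equation}\label{eq:log}
-\log(1+t)\le-t+\frac{t^2}{2(1-\eta)}\qquad(|t|\le\eta<1),
\end{equation}
and the identity
\begin{equation}\label{eq:Gamma}
\Gamma=\max\bigl\{\sqrt{Fk}+\sqrt{Vr}:\ k,r\ge0,\ k\le K,\ k+r\le K+T\bigr\}.
\end{equation}
The identity is trivial if $F+V=0$. Otherwise, the concave function $k\mapsto\sqrt{Fk}+\sqrt{V(K+T-k)}$ is maximized at $F(K+T)/(F+V)$. This point is at most $K$ exactly when $FT\le VK$, which gives \eqref{eq:Gamma}.

\emph{Upper estimate.} Let $(p,w)$ be feasible, and write $k=k(p)$ and $r=r(w)$. For $b>1$ and $|t|\le1$, maximizing over $w_i$ and using \eqref{eq:log} gives
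\[
(w_i-1)t-b(w_i-1-\log w_i)\le-t-b\log(1-t/b)\le\frac{t^2}{2(b-1)} .
\]
Take $t=p_i-\ell$. Since $\av w\le1$ and $b>1-\ell$,
\[
J(p,w)=\av p+(1-\ell)(1-\av w)+\av{(w-1)(p-\ell)}\le\av p+\frac{br}m+\frac{\av{(p-\ell)^2}}{2(b-1)} .
\]
By the triangle inequality and Pinsker's inequality, $\av{(p-\ell)^2}^{1/2}\le\sqrt V+\sqrt{k/(2m)}$. Optimizing over $b$ yields
\[
J(p,w)\le\av p+\sqrt{2Vr/m}+(r+\sqrt{kr})/m .
\]
If $t=p_i-q_i>0$, then
\[
\kl(q_i\|p_i)=\int_0^t\frac{v\,dv}{(q_i+v)(1-q_i-v)}\ge\frac{t^2}{2(q_i(1-q_i)+t)} .
\]
So $p_i-q_i\le\sqrt{2q_i(1-q_i)\kl(q_i\|p_i)}+2\,\kl(q_i\|p_i)$ for every $i$. By Cauchy--Schwarz, $\av p\le\ell+\sqrt{2Fk/m}+2k/m$. With \eqref{eq:Gamma}, we get $J(p,w)\le\ell+\sqrt{2/m}\,\Gamma+3(K+T)/m$.

\emph{Lower estimate.} Let $(k,r)$ attain \eqref{eq:Gamma}. Define $\lambda,\eta\in[0,1)$ by
\[
\frac{\lambda^2F}{2(1-\lambda)}=\frac km,\qquad\frac{\eta^2V}{2(1-\eta)}=\frac rm,
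\]
taking instead $\lambda=0$ if $F=0$ and $\eta=0$ if $V=0$. Then $\lambda\sqrt F\le\sqrt{2k/m}$, and solving the quadratic gives $\lambda F\ge\sqrt{2Fk/m}-k/m$. The same inequalities hold for $(\eta,V,r)$.

Put $p_i=q_i+\lambda q_i(1-q_i)$ and $w_i=1+\eta(q_i-\ell)$. Then $\av w=1$, and \eqref{eq:log} gives $r(w)\le r$. It also gives
\[
\kl(q_i\|p_i)=-q_i\log(1+\lambda(1-q_i))-(1-q_i)\log(1-\lambda q_i)\le\frac{\lambda^2q_i(1-q_i)}{2(1-\lambda)},
\]
so $k(p)\le k$. Thus the pair is feasible, and
\[
J(p,w)=\ell+\lambda F+\eta V+\lambda\eta\av{(q-\ell)q(1-q)} .
\]
The last term has absolute value at most $\lambda\eta\sqrt{VF}/2\le\sqrt{kr}/m$. Hence $J(p,w)\ge\ell+\sqrt{2/m}\,\Gamma-3(K+T)/m$.

\emph{Bounds depending on $(\ell,F)$.} On the polytope of profiles with mean $\ell$, the convex function $V$ is maximized at a vertex. A vertex has at most one entry outside $\{0,1\}$. Along the segment from the constant profile to this vertex, $V$ takes every possible value, and each profile has at most three distinct entries. So every $q$ shares its $(\ell,F)$ with such a profile. Apply Theorem~\ref{thm:main}(b) with $d=3$ to that profile, followed by the lower estimate.
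\end{proof}

\subsection{Proofs of Theorem~\ref{thm:complete} and Corollary~\ref{cor:flat}}\label{app:complete}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Theorem~\ref{thm:two} shows that (iii) implies (i), and (i) trivially implies (ii). Assume (ii), and let $b'=\min\{a,b\}$. For a triple $t=(u,p,w)$ with $\kl(u\|p)<\infty$ and $w>0$, put
\[
\chi(t)=1-w(1-p)-\varphi(u)-a\,\kl(u\|p)+b'\log w .
\]
We claim that every finite list $t_1,\dots,t_n$ with $\sum_jw_j\le n$ satisfies $\sum_j\chi(t_j)\le0$.

Let $k=\sum_j\kl(u_j\|p_j)$ and $r=\sum_j\log(1/w_j)\ge0$. Take $(K,T)=(k,r)$ if $b\le a$, and $(K,T)=(k+r,0)$ otherwise. In both cases $aK+bT=ak+b'r$. Repeat the list $N$ times, so that $m=nN$, and take $\delta=e^{-NT}/2$. The repeated $u_j$ form a profile $q$, and the repeated $(p_j,w_j)$ are feasible for $B(q;NK,\log(1/\delta))$. By Theorem~\ref{thm:main}(b),
\[
1-\frac1n\sum_jw_j(1-p_j)\le\frac1n\sum_j\varphi(u_j)+\frac{ak+b'r}{n}+\frac{an\log(3m)+b\log2}{m}+\varepsilon_m .
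\]
Letting $N\to\infty$ proves the claim.

Lists of length one show that $\chi(t)\le0$ whenever $w\le1$. Define
\[
\lambda=\inf_{t:\,w<1}\frac{-\chi(t)}{1-w}\in[0,\infty).
\]
Let $t$ and $t'$ have $w<1<w'$. Apply the claim to $n$ copies of $t$ and $n'$ copies of $t'$, with $n'/n$ increasing to $(1-w)/(w'-1)$. This gives $\chi(t')/(w'-1)\le-\chi(t)/(1-w)$. Taking the infimum over $t$, we get $\chi(t')\le\lambda(w'-1)$. So every triple satisfies $\chi(t)+\lambda(1-w)\le0$. With $s=1+\lambda$, this reads
\[
\varphi(u)\ge s-w(s-p)+b'\log w-a\,\kl(u\|p).
\]
Taking $u=p=1$ and $w\to\infty$ rules out $s=1$. Maximizing over $w$ and $p$ gives (iii).
\end{proof}

The corollary needs one more lemma.

\begin{lemma}\label{lem:quad}
If $b>1$ and $a\ge2b$, then $\phi_{a,b,b}(u)\le\gamma(a)u(1-u)+\gamma(b)u^2$ for all $u\in[0,1]$.
\end{lemma}
\begin{proof}
Use the notation of Appendix~\ref{app:two}, with $s=b$ and $\theta\le1/2$. For $u\in(0,1)$, the maximum in \eqref{eq:phi} is attained at an interior point $p$. The stationarity condition $b/(s-p)=a(p-u)/(p(1-p))$ is equivalent to $u=u(p):=pR_p(1)$. Put
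\[
y=s-p,\qquad X=(1-\theta)y,\qquad Y=\frac{\theta s(s-1)}{y},\qquad u_0=\tfrac12+(1-2\theta)\bigl(s-\tfrac12\bigr)\ge\tfrac12 .
\]
Then $u(p)=u_0+Y-X$ and $u'(p)=(X+Y)/y>0$, with $u(0)=0$ and $u(1)=1$. So the stationary point is unique. Since $1-u(p)=(1-p)R_p(0)$, we obtain $\phi(u(p))=\Lambda_p(u(p))$. By continuity this holds for all $p\in[0,1]$.

It follows that $\phi$ is smooth and, by Lemma~\ref{lem:tangent}, that $\Lambda_p$ is its tangent at $u(p)$. Thus $\phi'(u(p))=a\log(R_p(0)/R_p(1))$. In particular, $\phi(0)=0$, $\phi'(0)=\gamma(a)$, and $\phi(1)=\gamma(b)$. Differentiating again gives
\begin{equation}\label{eq:second}
\frac{a\theta(1-\theta)}{\phi''(u)}=(X+Y)\bigl[(1-\theta)X+\theta Y+\theta(1-\theta)(2s-1)\bigr].
\end{equation}
We use two consequences of \eqref{eq:second}. First, its right side is a positive combination of powers of $y$, so it is convex in $\log y$. Hence every superlevel set of $\phi''$ is an interval. Second, $XY$ is constant, and
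\[
X+Y=\sqrt{(u-u_0)^2+4XY},\qquad(1-\theta)X+\theta Y=\frac{X+Y-(1-2\theta)(u-u_0)}{2}.
\]
Neither expression increases when $u\le1/2$ is replaced by $1-u$. So $\phi''(1-u)\ge\phi''(u)$ for $u\le1/2$.

Let $\Delta(u)=\phi(u)-\gamma(a)u(1-u)-\gamma(b)u^2$. Then $\Delta(0)=\Delta'(0)=\Delta(1)=0$, and $\Delta''-\phi''$ is constant. Integration by parts and the second consequence give
\[
\Delta'(1)=\int_0^1(2u-1)\Delta''(u)\,du=\int_0^1(2u-1)\phi''(u)\,du\ge0 .
\]
If $\Delta''<0$ everywhere, then $\Delta\le0$ by concavity. Otherwise $\{\Delta''\ge0\}$ is an interval $[u_1,u_2]$. On $[0,u_1]$ and on $[u_2,1]$, the function $\Delta$ is concave, so it lies below its tangent at $0$ and at $1$, respectively. Both tangents are nonpositive on $[0,1]$. On $[u_1,u_2]$, the function $\Delta$ is convex with nonpositive endpoint values. Thus $\Delta\le0$ throughout.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
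By \eqref{eq:Fh}, inequality \eqref{eq:flat} is \eqref{eq:additive} with
\[
\varphi(u)=(1+c)u(1-u)+(1+ch^2)u^2 .
\]
Suppose it holds, and let $b'=\min\{a,b\}$. By Theorem~\ref{thm:complete}, $\varphi\ge\phi_{a,b',s}$ for some $s>1$. Then $0=\varphi(0)\ge\psi(0)=s-b'-b'\log(s/b')$, which forces $b'=s>1$. Next, $1+ch^2=\varphi(1)\ge\psi(1)=\gamma(b')$. So $h>0$ and $\min\{a,b\}\ge A(ch^2)$. Finally, Lemma~\ref{lem:tangent} gives $\varphi(u)\ge\Lambda_0(u)=\gamma(a)u$. Dividing by $u$ and letting $u\to0$ gives $a\ge A(c)$. As $A$ is decreasing, this proves \eqref{eq:constants}.

For the converse with $h\le1$, apply Theorem~\ref{thm:catoni} with $a=A(ch^2)$ and use $F_h\ge h^2\ell$. For $h>1$ and $A(c)\ge2A(ch^2)$, apply Theorem~\ref{thm:two} with $a=A(c)$ and $b=s=A(ch^2)$, followed by Lemma~\ref{lem:quad}.
\end{proof}

\end{document}
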